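\documentclass[12pt,twoside]{article}

\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[paper=a4paper, top=2cm, bottom=3cm, left=2.5cm, right=3.0cm]{geometry}

\allowdisplaybreaks
\numberwithin{equation}{section}

\def\bX{\mathbf{X}}
\def\bx{\mathbf{x}}
\def\bw{\mathbf{w}}
\def\bv{\mathbf{v}}
\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\cH{\mathcal{H}}
\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{\bf Identification in Heteroscedastic Transformation Models with an Unknown Direction of Exogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The transformation function in the nonparametric model $h(Y)=g(\bX)+\sigma(\bX)\varepsilon$ is identified without independence of $\varepsilon$ and $\bX$. It suffices that, at each point of an open set, there is some direction in which $\sigma$ changes while the conditional law of $\varepsilon$ does not. The direction may be unknown and may vary from point to point, so that all regressors can be endogenous and no control function has to be specified. Without heteroscedasticity there is exactly one exceptional case, which needs at least three regressors and is described explicitly.
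\end{abstract}

\section{Introduction}

This article deals with the following question. Let a real valued response $Y$ and an $\R^{d_X}$-valued regressor $\bX$ satisfy
\begin{equation}\label{model}
h(Y)=g(\bX)+\sigma(\bX)\varepsilon
\end{equation}
with an unknown increasing function $h$ and unknown functions $g$ and $\sigma>0$. How much has to be known about the dependence between $\varepsilon$ and $\bX$ in order to recover $h$ from the distribution of $(Y,\bX)$? Some restriction is needed, since otherwise every $h$ fits. Moreover, $(h,g,\sigma)$ can always be replaced by $(ah+b,ag+b,a\sigma)$ with $a>0$, so that uniqueness up to affine maps is the most one can ask for.

Transformation models go back to \citet{BC1964}. For homoscedastic errors independent of $\bX$, a nonparametric $h$ was identified by \citet{Hor1996} when $g$ is linear and by \citet{EHN2004} for general $g$. \citet{CKC2015} allowed endogeneity. They required that one designated regressor is independent of $\varepsilon$ given the others, and they proposed a test of this property for a candidate regressor. \citet{VvK2019} treated parametric transformations by means of a control function taken from a first stage equation. \citet{BM2014} showed that in simultaneous systems such a construction is only available under structural restrictions. Heteroscedastic errors were considered by \citet{NNvK2016} for parametric $h$. The closest work is that of \citet{Klo2020a}, who identified the fully nonparametric model (\ref{model}) when $\varepsilon$ is independent of $\bX$; estimators were given in \citet{Klo2020b}. He conjectured that independence can be relaxed to conditional independence as in \citet{CKC2015}.

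All of these identification results need to be told which variation of $\bX$ is exogenous. It is shown here that this knowledge is unnecessary. Only the existence of an exogenous direction at each point is assumed, and competing versions of the model may use entirely different directions. For example, the whole conditional law of $\varepsilon$ may depend in an unknown way on $d_X-1$ unknown nonlinear indices of $\bX$. The exact identified set for $h$ is determined under this assumption, with no more smoothness than in \citet{Klo2020a}. In the heteroscedastic case it consists of the affine images of $h$. This contains the identification result of \citet{Klo2020a} and, as far as $h$ is concerned, his conjecture.

The quotient of partial derivatives from which the argument starts is that of \citet{Hor1996}, \citet{CKC2015} and \citet{Klo2020a}. Local restrictions on the error distribution, with respect to specified variables, were used by \citet{Che2003}. The idea of studying a transformation through a group of maps attached to the given curves is due to \citet{Lev1968}. The proof also relies on the classification of finite-dimensional Lie algebras of vector fields on the line by \citet{Lie1880}.

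Section \ref{idea} lists the assumptions and then motivates and states the result. Section \ref{conclusion} concludes. The Appendix contains some lemmas on finite-dimensional function spaces, followed by the proof of the theorem.

\section{The Approach and the Result}\label{idea}

Fix a nonempty open subset $\cX$ of the support of $\bX$. It may be arbitrarily small, but it is the same for all versions of the model that are compared. Let $\cH$ be the set of continuously differentiable bijections $h:\R\to\R$ with $h'>0$. Write $\partial_\bw$ for the derivative with respect to $\bx$ in the direction $\bw\in\R^{d_X}$. The first two assumptions concern regularity only.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Equation (\ref{model}) holds with $h\in\cH$ and with functions $g$ and $\sigma>0$ that are continuously differentiable on $\cX$.
\item\label{A2} The conditional distribution function $(y,\bx)\mapsto F_{Y|\bX}(y|\bx)$ is continuously differentiable on $\R\times\cX$, and $\partial_yF_{Y|\bX}>0$ there.
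\end{enumerate}
The conditional distribution function $F_{\varepsilon|\bX}$ is then continuously differentiable as well, and
\begin{equation}\label{cdf}
F_{Y|\bX}(y|\bx)=F_{\varepsilon|\bX}\Big(\frac{h(y)-g(\bx)}{\sigma(\bx)}\,\Big|\,\bx\Big).
\end{equation}
A vector $\bw$ is called an \emph{exogenous direction} at $\bx$ if
$$\partial_\bw F_{\varepsilon|\bX}(e|\bx)=0\quad\text{for all }e\in\R.$$
Independence and heteroscedasticity are replaced by the following conditions.
\begin{enumerate}[label=(\textbf{A\arabic*}),start=3]
\item\label{A3} At every $\bx$ in a dense open subset of $\cX$ there is an exogenous direction $\bw$ with $(\partial_\bw g(\bx),\partial_\bw\sigma(\bx))\neq(0,0)$.
\item\label{A4} At every $\bx$ in some nonempty open subset of $\cX$ there is an exogenous direction $\bw$ with $\partial_\bw\sigma(\bx)\neq0$.
\end{enumerate}
The direction is unknown, and its dependence on $\bx$ is unrestricted. No moments of $\varepsilon$ are required.

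The main example is the following. Let $\bX$ have a positive density on $\cX$, and let $\varepsilon$ and $\bX$ be independent given $\bv(\bX)$, where $\bv$ is an unknown continuously differentiable map into $\R^k$ with Jacobian of rank $k<d_X$. Then every vector in the kernel of this Jacobian is exogenous. Assumptions \ref{A3} and \ref{A4} ask that $(g,\sigma)$ and $\sigma$, respectively, vary along the level sets of $\bv$. The conjecture of \citet[Remark 2.2]{Klo2020a} corresponds to the case in which $\bv$ is a known coordinate projection.

Theorem 2.1 of \citet{Klo2020a} concerns an independent error, whose density is taken in the proof to be positive on $\R$, so that $h\in\cH$. In that setting, let $\cX$ consist of those interior points of the support at which $\partial_{x_1}F_{Y|\bX}(\cdot|\bx)$ does not vanish identically. This set depends only on the distribution of $(Y,\bX)$. Assumption \ref{A3} holds with the first unit vector, and \ref{A4} holds near any point with $\partial_{x_1}\sigma\neq0$.

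\subsection{A Finite-Dimensional Family of Candidates}

The functions and spaces
$$\lambda_\bw(y|\bx):=\frac{\partial_\bw F_{Y|\bX}(y|\bx)}{\partial_yF_{Y|\bX}(y|\bx)}\qquad\text{and}\qquad\Lambda_\bx:=\{\lambda_\bw(\cdot|\bx):\bw\in\R^{d_X}\}$$
are determined by the distribution of $(Y,\bX)$. Each $\Lambda_\bx$ is a linear space of dimension at most $d_X$. If $\bw$ is exogenous at $\bx$, differentiating (\ref{cdf}) gives
\begin{equation}\label{lambda}
\lambda_\bw(y|\bx)=-\frac{A+Bh(y)}{h'(y)},\qquad A=\sigma(\bx)\,\partial_\bw\frac{g}{\sigma}(\bx),\quad B=\partial_\bw\log\sigma(\bx).
\end{equation}
Put $\cA_h:=\spn\{1/h',h/h'\}$ and call a function $h\in\cH$ \emph{admissible} if
\begin{equation}\label{admissible}
\Lambda_\bx\cap\cA_h\neq\{0\}\quad\text{for all $\bx$ in a dense open subset of }\cX.
\end{equation}
This condition exhausts the content of the model.

\begin{lemma}\label{solvable}
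Assume \ref{A2}. A function $h\in\cH$ satisfies \ref{A1} and \ref{A3} for some $g,\sigma$ and $\varepsilon$ if and only if it is admissible.
\end{lemma}

\noindent The proof is given in Appendix \ref{proofs}. By the lemma, the identified set for $h$ under \ref{A1}--\ref{A3} is the set of admissible functions.

Any nonzero element $\lambda=-(A+Bh)/h'$ of $\cA_h$ determines $h$ up to an affine map. If $B=0$, then $\lambda$ has no root and
\begin{equation}\label{H1}
H_\lambda(y):=\lambda(0)\int_0^y\frac{du}{\lambda(u)}
\end{equation}
equals $(h(y)-h(0))/h'(0)$. If $B\neq0$, then $\lambda$ has exactly one root $y_0$ and $\lambda=-B(h-h(y_0))/h'$. Hence $\lambda'(y_0)$ exists and equals $-B$, and $\lambda'(y_0)/\lambda$ is the derivative of $\log|h-h(y_0)|$. Therefore
\begin{equation}\label{H2}
H_\lambda(y):=\lim_{\substack{t\to0\\ t(y-y_0)>0}}t\,\exp\bigg(\lambda'(y_0)\int_{y_0+t}^y\frac{du}{\lambda(u)}\bigg),\qquad H_\lambda(y_0):=0,
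\end{equation}
equals $(h(y)-h(y_0))/h'(y_0)$. Up to normalization, these are the formulas of \citet{CKC2015} and \citet{Klo2020a,Klo2020b}.

For a unit vector $\bw$ and $\lambda=\lambda_\bw(\cdot|\bx)$, call $H_\lambda$ a \emph{candidate} at $\bx$ whenever (\ref{H1}) or (\ref{H2}) defines an element of $\cH$. The candidates at a single point form an explicit family with at most $d_X-1$ parameters. At any point as in \ref{A3}, this family contains an affine image of $h$.

\subsection{Uniqueness when the Direction is Unknown}

If the exogenous direction were known, the argument would now be complete. As it is unknown, one has to exclude that a wrong direction produces another admissible function $\tilde h$. This cannot be decided at a single point, see Remark \ref{sharp}.

The proof uses that $d_X$ is finite. Moving $\bx$ in a direction that is exogenous for $h$ changes the conditional quantiles of $h(Y)$ by affine maps. The directions belonging to $\tilde h$ do the same for $\tilde h(Y)$. Both kinds of motion have to fit into one family of distributions with $d_X$ parameters. It turns out that this forces $\tilde h\circ h^{-1}$ to be affine, unless for some $\kappa>0$
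\begin{equation}\label{periodic}
\frac{1}{h'},\ \frac{\cos(\kappa h)}{h'},\ \frac{\sin(\kappa h)}{h'}\ \in\Lambda_\bx\quad\text{for all $\bx$ in a dense open subset of }\cX.
\end{equation}

\begin{theo}\label{main}
Assume \ref{A1}--\ref{A3}.
\begin{enumerate}[label=\alph*)]
\item If (\ref{periodic}) holds for no $\kappa>0$, the admissible functions are exactly $ah+b$ with $a>0$ and $b\in\R$. This is the case whenever \ref{A4} holds, and also whenever $d_X\leq2$.
\item If (\ref{periodic}) holds for some $\kappa>0$, then $\kappa$ is unique and the admissible functions are exactly
\begin{equation}\label{family}
\tilde h(y)=b+\int_0^{h(y)}\frac{dz}{c_0+c_1\cos(\kappa z)+c_2\sin(\kappa z)},\qquad b\in\R,\quad c_0>\sqrt{c_1^2+c_2^2}.
\end{equation}
This case occurs for every $d_X\geq3$.
\item In case a), normalize $h(0)=0$ and $h(1)=1$, and let $\bx$ be any point as in \ref{A3}. Then at least one candidate at $\bx$ is admissible, and every admissible candidate $H$ satisfies
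$$h(y)=\frac{H(y)-H(0)}{H(1)-H(0)}\quad\text{for all }y\in\R.$$
If moreover $E[\varepsilon|\bX]=0$ and $\operatorname{Var}(\varepsilon|\bX)=1$, then $g(\bX)=E[h(Y)|\bX]$, $\sigma^2(\bX)=\operatorname{Var}(h(Y)|\bX)$ and the joint distribution of $(\bX,\varepsilon)$ are identified.
\end{enumerate}
\end{theo}

\noindent The proof is given in Appendix \ref{proofs}. In part a), \ref{A4} is only required of the true model and not of its competitors. The first of the two remarks below draws some consequences, and the second discusses the assumptions.

\begin{rem}\label{consequences}
\begin{enumerate}[label=\alph*)]
\item Suppose that \ref{A3} holds with an unknown direction that does not depend on $\bx$. This covers the case of one conditionally exogenous regressor whose identity is unknown. Among such models, $h$ is unique up to affine maps for every $d_X$, with or without heteroscedasticity. Indeed, let $\bw$ and $\tilde\bw$ belong to two versions and let $\bx_0$ lie in both dense open sets. Restrict $F_{Y|\bX}$ to a small ball around $\bx_0$ in $\bx_0+\spn\{\bw,\tilde\bw\}$ and apply Theorem \ref{main} a) in dimension at most two.

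\item Once $h$ is identified, $h(Y)$ can be treated as an observed response, so that any instrumental variable condition for $g$ and $\sigma$ can replace the conditional moments in Theorem \ref{main} c). One set of conditions that involves no first stage is the following. Let $\bX=(\mathbf D,\mathbf Z)$, let $g$ and $\sigma$ depend on $\mathbf D$ only, and let $E[\varepsilon]=0$ and $\operatorname{Var}(\varepsilon)=1$. Let the projection $\mathcal D$ of $\cX$ be connected with $P(\mathbf D\in\mathcal D)=1$. Suppose that every $\bw$ with $\lambda_\bw(\cdot|\bx)\in\cA_h$ is exogenous, that is, the law of $\varepsilon$ does not change without changing its shape. Finally, suppose that for a dense set of $\mathbf d\in\mathcal D$ the $\mathbf D$-components of the exogenous directions at the points $(\mathbf d,\mathbf z)$ span the whole space.

Then (\ref{lambda}) identifies $\nabla\log\sigma$ and $\sigma\nabla(g/\sigma)$ on $\mathcal D$. Two such versions with the same $h$ thus satisfy $\tilde\sigma=c\sigma$ and $\tilde g=g+c'\sigma$. Hence $\tilde\varepsilon=(\varepsilon-c')/c$, and the two moments give $c=1$ and $c'=0$.
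\end{enumerate}
\end{rem}

\begin{rem}\label{sharp}
\begin{enumerate}[label=\alph*)]
\item Smoothness of $h$ is not essential, and its derivative may vanish. Let $h$ be any increasing bijection from an open interval onto $\R$, and let $g,\sigma$ and $F_{\varepsilon|\bX}$ be continuously differentiable with $\partial_eF_{\varepsilon|\bX}>0$ on $\R\times\cX$. Fix $\bx_0\in\cX$, let $N$ be the standard normal distribution function and put $G:=N^{-1}\circ F_{Y|\bX}(\cdot|\bx_0)$. This function is known, and $G(Y)$ satisfies \ref{A1} and \ref{A2} with the transformation
$$h\circ G^{-1}=g(\bx_0)+\sigma(\bx_0)F_{\varepsilon|\bX}^{-1}(N(\cdot)|\bx_0)\in\cH.$$

\item Surjectivity cannot be dropped. The model $Y=X_1+e^{X_2}\varepsilon$ with an independent normal error satisfies \ref{A1}--\ref{A4}. It can also be written as $e^Y=e^{X_1}\tilde\varepsilon$ with $\tilde\varepsilon=\exp(e^{X_2}\varepsilon)$, and this version satisfies \ref{A3} and \ref{A4} with the first unit vector.

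\item The open set in (\ref{admissible}) cannot be replaced by a point or even a hyperplane. For arbitrary $\tilde h\in\cH$ let $Y=e^{X_1}\tilde h^{-1}(e^{X_2}\eta)$ with an independent normal $\eta$. Then the identity satisfies \ref{A1}--\ref{A4}, while $\tilde h/\tilde h'\in\Lambda_\bx$ whenever $x_1=0$.
\end{enumerate}
\end{rem}

\section{Conclusion and Outlook}\label{conclusion}

In the heteroscedastic transformation model, independence of error and regressor can be replaced by the mere existence of exogenous directions. The transformation function remains identified. It is found by applying the known explicit formulas to all directions at one point and retaining a candidate that satisfies (\ref{admissible}). Together with Lemma \ref{solvable}, this also decides whether a given distribution has a representation satisfying \ref{A1} and \ref{A3}. Heteroscedasticity helps here, since it rules out the only case in which identification fails.

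Estimation has not been addressed. Condition (\ref{admissible}) suggests minimizing an integrated distance between $\Lambda_\bx$ and the unit sphere of $\cA_H$ over the candidates $H$. It would be interesting to know the rate of such an estimator, in particular for distributions close to (\ref{periodic}).

\appendix

\section{Finite-Dimensional Function Spaces and Differential Equations}\label{tools}

Two classical facts are used.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} A finite-dimensional, translation invariant space of continuous functions on $\R$ consists of exponential polynomials, and hence of real analytic functions \citep{AK1964}.
\item\label{F2} Consider a linear system $\mathbf f^{(n)}=\sum_{k<n}C_k\mathbf f^{(k)}$. If the $C_k$ are smooth on an open interval, every distributional solution there is a classical one \citep[Section 3.1]{Hoe1983}. If the $C_k$ are holomorphic on a simply connected domain, every initial value problem has a unique holomorphic solution on this domain \citep[Chapter 3]{CL1955}.
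\end{enumerate}

The first lemma allows repeated differentiation along a curve that has only one continuous derivative.

\begin{lemma}\label{arc}
Let $I$ be an open interval and let $\gamma:I\to\R^2$ be continuously differentiable with $\gamma'\neq0$. Then there are $t_0\in I$ and a $C^\infty$ curve $c$ with $c(0)=\gamma(t_0)$ and $c'(0)=\gamma'(t_0)$ with the following property. If $G$ is $C^\infty$ near $\gamma(t_0)$ and $G\circ\gamma=0$ near $t_0$, then $G\circ c$ and all its derivatives vanish at $0$.
\end{lemma}

\noindent\textbf{Proof:} Suppose first that there are $t_0\in I$ and a $C^\infty$ function $G_0$ with $G_0\circ\gamma=0$ near $t_0$ and $\nabla G_0(\gamma(t_0))\neq0$. Near $\gamma(t_0)$, the zero set of $G_0$ is an embedded $C^\infty$ curve. Parametrize it by $c$ with the required initial data. Since $\gamma'(t_0)\neq0$, the curve $\gamma$ maps each neighbourhood of $t_0$ onto a set containing $c(\theta)$ for all small $|\theta|$. Hence $G\circ c=0$ near $0$ for each $G$ as in the statement.

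Otherwise, whenever a $C^\infty$ function vanishes along an open subarc of $\gamma$, so do its first partial derivatives. By induction, all its partial derivatives vanish there. Then any $t_0$ and $c(\theta)=\gamma(t_0)+\theta\gamma'(t_0)$ will do.\hfill$\square$

\medskip
The next two lemmas treat a functional equation of Levi-Civita type, in which translations are replaced by a curve of affine maps. See \citet{AS2016} for related equations and the use of distributions in solving them. For a space $E$ of continuous functions on $\R$ put
$$D_k(E):=\spn\{z^jf^{(i)}:f\in E,\ 0\leq j\leq i\leq k\},\qquad D_{-1}(E):=\{0\},$$
where derivatives are understood in the sense of distributions.

\begin{lemma}\label{ode}
Let $E$ and $W$ be spaces of continuous functions on $\R$ with $\dim E\leq2$ and $\dim W\leq n$. For $t$ in an open interval $I$ let $M_t(e)=m(t)+s(t)e$, where $m$ and $s>0$ are continuously differentiable and $(m',s')$ never vanishes. Put $\ell_t(z):=m'(t)+s'(t)(z-m(t))/s(t)$. If $r_t\in E\setminus\{0\}$ and $r_t\circ M_t\in W$ for all $t\in I$, then
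$$\ell_{t_0}^{\,n}\,r_{t_0}^{(n)}\in D_{n-1}(E)\quad\text{for some }t_0\in I.$$
\end{lemma}

\noindent\textbf{Proof:} Identify the map $M(e)=m+se$ with the point $(m,s)\in\R\times(0,\infty)$. For continuous $f$ and a test function $\chi$,
$$\langle f\circ M,\chi\rangle=\frac1s\int f(z)\,\chi\Big(\frac{z-m}{s}\Big)\,dz$$
is a $C^\infty$ function of $M$. Let $W^\perp$ be the set of test functions annihilating $W$. As $W$ is finite-dimensional, a distribution that annihilates $W^\perp$ belongs to $W$.

First, $t_0$ and $c$ as in Lemma \ref{arc} for $\gamma(t)=M_t$ are chosen, together with a $C^\infty$ map $\rho$ from a neighbourhood of $M_{t_0}$ into $E$, such that
\begin{equation}\label{rho}
\rho(M_{t_0})=r_{t_0}\qquad\text{and}\qquad\rho(M_t)\circ M_t\in W\quad\text{for $t$ near }t_0.
\end{equation}
If $f\circ M_t\in W$ for all $f\in E$ and $t\in I$, take $\rho$ constant. Otherwise, there are $f\in E$, $\chi_0\in W^\perp$ and an open subinterval on which $\langle f\circ M_t,\chi_0\rangle\neq0$. Apply Lemma \ref{arc} on this subinterval and put
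$$\rho(M):=r_{t_0}-\frac{\langle r_{t_0}\circ M,\chi_0\rangle}{\langle f\circ M,\chi_0\rangle}\,f.$$
Both $r_t$ and $\rho(M_t)$ lie in the kernel of the nonzero functional $\langle\,\cdot\circ M_t,\chi_0\rangle$ on $E$. This kernel has dimension at most one, so $\rho(M_t)$ is a multiple of $r_t$, and (\ref{rho}) follows.

Now $K(\theta):=\rho(c(\theta))\circ c(\theta)$ is a smooth curve of distributions. For $\chi\in W^\perp$, the function $G(M)=\langle\rho(M)\circ M,\chi\rangle$ vanishes along $\gamma$ near $t_0$. By Lemma \ref{arc}, $\langle K^{(k)}(0),\chi\rangle=0$ for all $k$. Thus $K(0),\dots,K^{(n)}(0)$ belong to $W$ and are linearly dependent.

Write $\ell=\ell_{t_0}$ and $r=r_{t_0}$. Then $K(\theta)\circ M_{t_0}^{-1}=\rho(c(\theta))\circ N_\theta$, where $N_\theta=c(\theta)\circ M_{t_0}^{-1}$ is affine, $N_0$ is the identity and $\partial_\theta N_\theta|_{\theta=0}=\ell$. The chain rule, which extends from smooth to continuous functions by mollification, expresses the $k$-th derivative at $\theta=0$ as a sum of terms of the following form: the $i$-th derivative of an element of $E$, times a product of $i$ affine functions. Here $i\leq k$, and the only term with $i=k$ is $\ell^kr^{(k)}$. Hence
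$$K^{(k)}(0)\circ M_{t_0}^{-1}\in\ell^kr^{(k)}+D_{k-1}(E),$$
and linear dependence yields $\ell^kr^{(k)}\in D_{k-1}(E)$ for some $k\leq n$. The operator $\ell\,\frac{d}{dz}$ maps $D_{k-1}(E)$ into $D_k(E)$ and maps $\ell^kr^{(k)}$ to $\ell^{k+1}r^{(k+1)}+k\ell'\ell^kr^{(k)}$. So the relation passes from $k$ to $k+1$, and finally to $n$.\hfill$\square$

\begin{lemma}\label{polynomial}
Let $E$ be a space of continuous functions on $\R$ of dimension $q\in\{1,2\}$, and let any $q$ of the functions $r_1,r_2,r_3$ form a basis of $E$. If $z_1,z_2,z_3\in\R$ are distinct, $n\geq1$ and
\begin{equation}\label{system}
(z-z_i)^n\,r_i^{(n)}\in D_{n-1}(E),\qquad i=1,2,3,
\end{equation}
then $E$ consists of polynomials.
\end{lemma}

\noindent\textbf{Proof:} Any $q$ of the relations (\ref{system}) form a linear system of order $n$ for a basis of $E$. Its coefficients are rational, with poles only at the corresponding $z_i$. Every real point is regular for one of these systems. By \ref{F2}, the elements of $E$ are real analytic on $\R$.

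Fix one system and the corresponding basis $\mathbf r$. Then $\mathbf r$ extends holomorphically to a union of discs centred on the real axis and covering it, and solves the system there. The open upper and lower half-planes are simply connected, contain no pole and meet this union in connected sets. By \ref{F2}, $\mathbf r$ extends to an entire function.

Put $\mathbf V(z):=(z^k\mathbf r^{(k)}(z))_{0\leq k<n}$. By (\ref{system}), $|z^n\mathbf r^{(n)}(z)|\leq C|\mathbf V(z)|$ for large $|z|$. Since $z(z^k\mathbf r^{(k)})'=kz^k\mathbf r^{(k)}+z^{k+1}\mathbf r^{(k+1)}$, this gives $|z\mathbf V'(z)|\leq C'|\mathbf V(z)|$ for large $|z|$. Gronwall's inequality along rays yields $|\mathbf V(z)|=O(|z|^{C'})$, and Liouville's theorem completes the proof.\hfill$\square$

\medskip
Write $[f_1,f_2]:=f_1f_2'-f_1'f_2$ for the Lie bracket of vector fields on the line. The following is a form of the theorem of \citet{Lie1880}, see also \citet{ES2003}. The classical argument is included for completeness.

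\begin{lemma}\label{lie}
Let $L$ be a finite-dimensional space of real analytic functions on $\R$ that contains $1$ and $r$ and is invariant under $f\mapsto f'$ and $f\mapsto[r,f]$. Then, for some $\kappa>0$, $r$ belongs to one of the spaces
$$\spn\{1,z,z^2\},\qquad\spn\{1,e^{\kappa z},e^{-\kappa z}\},\qquad\cS_\kappa:=\spn\{1,\cos(\kappa z),\sin(\kappa z)\}.$$
\end{lemma}

\noindent\textbf{Proof:} It suffices to show that $r'''=cr'$ for some $c\in\R$. Since $[1,f]=f'$, the Lie algebra $\mathfrak g$ generated by $1$ and $r$ is contained in $L$. Let $p$ be the largest order of vanishing at $0$ of a nonzero element of $\mathfrak g$. As $\mathfrak g$ is closed under differentiation, all orders $0,\dots,p$ occur and $\dim\mathfrak g=p+1$. The bracket of elements of orders $i\neq j$ has order $i+j-1$. Taking $i=p$ and $j=p-1$ shows that $p\leq2$.

If $p\leq1$, then $r'\in\spn\{1,r\}$, so that $r''=\mu r'$ and $r'''=\mu^2r'$ for some $\mu$. If $p=2$, brackets of orders $0,1$ and $2$ occur, so that $\mathfrak g=[\mathfrak g,\mathfrak g]$. The operator $[1,\cdot]=\frac{d}{dz}$ on $\mathfrak g$ is then a sum of commutators and has trace zero. It also annihilates $1$. Its characteristic polynomial is therefore $\xi^3-c\xi$, which gives $r'''=cr'$.\hfill$\square$

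\begin{lemma}\label{fields}
Let $\varphi\in\cH$ and $r=(a+b\varphi)/\varphi'$ with $(a,b)\neq(0,0)$.
\begin{enumerate}[label=(\roman*)]
\item If $b=0$, then $r$ has no root. If $b\neq0$, it has exactly one root $z_1$, and $r(z)/(z-z_1)\to b$ as $z\to z_1$.
\item The function $1/|r|$ is integrable neither near $+\infty$ nor near $-\infty$.
\item If $b\neq0$ and $r$ is affine on an open interval containing $z_1$, then so is $\varphi$.
\item If $r$ is a polynomial, then $\varphi$ is affine.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} For $b\neq0$ one has $r=b(\varphi-\varphi(z_1))/\varphi'$, which gives (i). A primitive of $1/r$ is $\varphi/a$ or $b^{-1}\log|a+b\varphi|$, which gives (ii) because $\varphi$ is onto. In (iii), $r(z)=b(z-z_1)$ on the interval by (i). Hence $(\varphi(z)-\varphi(z_1))/(z-z_1)$ has derivative zero on either side of $z_1$, and on both sides it tends to $\varphi'(z_1)$. In (iv), the degree of $r$ is at most one by (ii). If $b\neq0$, apply (iii). If $b=0$, then $r$ has no root, so that $r$ and $\varphi'$ are constant.\hfill$\square$

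\section{Proof of Theorem \ref{main}}\label{proofs}

It is convenient to work with quantiles on the scale $z=h(y)$. For $h\in\cH$ let
$$R(\tau|\bx):=h\big(F_{Y|\bX}^{-1}(\tau|\bx)\big),\qquad\tau\in(0,1),\ \bx\in\cX.$$
By \ref{A2}, $R$ is continuously differentiable and $R(\cdot|\bx)$ is a homeomorphism onto $\R$. Define continuous functions $u_{\bx,\bw}$ and linear spaces $T_\bx$ by
$$u_{\bx,\bw}(R(\tau|\bx)):=\partial_\bw R(\tau|\bx),\qquad T_\bx:=\{u_{\bx,\bw}:\bw\in\R^{d_X}\}.$$
The space $T_\bx$ is unaffected by a continuously differentiable change of coordinates in $\cX$. Implicit differentiation gives $u_{\bx,\bw}\circ h=-h'\lambda_\bw(\cdot|\bx)$. Thus the linear bijection
\begin{equation}\label{transport}
\lambda\mapsto-(h'\lambda)\circ h^{-1}
\end{equation}
maps $\Lambda_\bx$ onto $T_\bx$ and $\cA_h$ onto $P:=\spn\{1,z\}$. Condition (\ref{periodic}) says that $\cS_\kappa\subseteq T_\bx$ on a dense open set.

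Standardize $R$ by setting
$$m(\bx):=R(\tfrac12|\bx),\qquad s(\bx):=R(\tfrac34|\bx)-m(\bx),\qquad S(\tau|\bx):=\frac{R(\tau|\bx)-m(\bx)}{s(\bx)}.$$
Then
\begin{equation}\label{shape}
u_{\bx,\bw}\in P\quad\Longleftrightarrow\quad\partial_\bw S(\cdot|\bx)\equiv0\quad\Longleftrightarrow\quad u_{\bx,\bw}(z)\equiv\partial_\bw m+\partial_\bw s\,\frac{z-m}{s}.
\end{equation}
Indeed, $\partial_\bw R=a+bR$ implies $\partial_\bw m=a+bm$ and $\partial_\bw s=bs$, and hence $\partial_\bw S=0$. The other implications follow from $R=m+sS$.

\medskip
\noindent\textbf{Proof of Lemma \ref{solvable}:} Necessity follows from (\ref{lambda}), where $(A,B)\neq(0,0)$ by \ref{A3}. Conversely, let $h$ be admissible. Put $(g,\sigma)=(m,s)$ on $\cX$ and $(g,\sigma)=(0,1)$ elsewhere, and define $\varepsilon$ by (\ref{model}). Then $F_{\varepsilon|\bX}(S(\tau|\bx)|\bx)=\tau$. If $u_{\bx,\bw}\in P\setminus\{0\}$, differentiating this identity and using (\ref{shape}) shows that $\bw$ is exogenous and that $(\partial_\bw m,\partial_\bw s)\neq(0,0)$.\hfill$\square$

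\medskip
No regularity of the exogenous directions has been assumed. Nevertheless, they come from a control function on a suitable open set.

\begin{lemma}\label{chart}
Let $U\subseteq\cX$ be nonempty and open with $T_\bx\cap P\neq\{0\}$ for all $\bx\in U$. Then some nonempty open subset of $U$ carries continuously differentiable coordinates $\bx=(t,\bv)$, ranging over a box in $\R\times\R^{d_X-1}$, such that
\begin{equation}\label{normalform}
R(\tau|t,\bv)=m(t,\bv)+s(t,\bv)\,S(\tau|\bv)
\end{equation}
and such that $\ell_\bx(z):=\partial_tm+\partial_ts\,(z-m)/s$ is a nonzero element of $T_\bx\cap P$ at each point. If $T_\bx\cap P$ contains a nonconstant function for every $\bx\in U$, then all $\ell_\bx$ can be taken nonconstant.
\end{lemma}

\noindent\textbf{Proof:} Choose $\bx_*\in U$ at which the dimension $k$ of $\spn\{\nabla_\bx S(\tau|\bx):\tau\in(0,1)\}$ is maximal, and choose $\tau_1,\dots,\tau_k$ giving a basis. Near $\bx_*$, the gradients of $v_j:=S(\tau_j|\cdot)$, $j\leq k$, remain independent. By maximality, they span all $\nabla_\bx S(\tau|\bx)$ there.

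Take $\bw$ with $u_{\bx_*,\bw}\in P\setminus\{0\}$, nonconstant if possible. By (\ref{shape}), $\partial_\bw v_j(\bx_*)=0$ for $j\leq k$. Hence $v_1,\dots,v_k$ can be completed by linear functions $t,v_{k+1},\dots,v_{d_X-1}$ to local coordinates in which $\partial_t=\partial_\bw$ at $\bx_*$. Since $\partial_tv_j=0$, one has $\partial_tS=0$ on a box, which is (\ref{normalform}). Finally, $\ell_\bx\in T_\bx\cap P$ by (\ref{shape}), it is continuous in $\bx$, and $\ell_{\bx_*}=u_{\bx_*,\bw}$. It remains to shrink the box.\hfill$\square$

\medskip
The main work is contained in the next statement.

\begin{prop}\label{core}
Let $h$ and $\tilde h$ be admissible, suppose that $\varphi:=\tilde h\circ h^{-1}$ is not affine, and let $U\subseteq\cX$ be nonempty and open. Then the following holds.
\begin{enumerate}[label=(\roman*)]
\item The function $1/\varphi'$ is a nonconstant element of $\cS_\kappa$ for some $\kappa>0$.
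\item There is a nonempty open $V\subseteq U$ such that $L:=\bigcap_{\bx\in V}T_\bx$ consists of real analytic functions and satisfies $\cS_\kappa\subseteq L$ and $[\cS_\kappa,L]\subseteq L$.
\item For some $\bx\in U$, the space $T_\bx\cap P$ contains only constants.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof:} For a diffeomorphism $\psi$ write $\psi^*f:=(f\circ\psi)/\psi'$. Objects defined with $\tilde h$ in place of $h$ carry a tilde. Since $\tilde R=\varphi\circ R$, one has $T_\bx=\varphi^*\tilde T_\bx$.

\medskip
\noindent\emph{Step 1: Two coordinate systems.} Shrink $U$ so that the condition in (\ref{admissible}) holds throughout $U$ for both functions. Apply Lemma \ref{chart} to $h$ and then, inside the resulting set, to $\tilde h$. After shrinking $U$ again, both coordinate systems are available on small boxes around each point of $U$, and
$$\ell_\bx\in T_\bx\cap P\qquad\text{and}\qquad r_\bx:=\varphi^*\tilde\ell_\bx\in T_\bx\cap\spn\{1/\varphi',\varphi/\varphi'\}$$
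are nonzero and continuous in $\bx\in U$. If (iii) is false, choose all $\ell_\bx$ nonconstant.

If the line $\R\ell_\bx$ is constant on some nonempty open subset of $U$, replace $U$ by this subset. Then do the same for $\R r_\bx$. Now each of the two lines is either constant on $U$ or constant on no nonempty open subset of $U$. Steps 2 to 4 are symmetric in $h$ and $\tilde h$.

\medskip
\noindent\emph{Step 2: Both lines are constant.} Suppose that $\R\ell_\bx$ is constant on no nonempty open set. Put $M_\bx(e):=m(\bx)+s(\bx)e$. In the coordinates of (\ref{normalform}), let $W_\bv$ be spanned by $1$, $e$ and the functions
$$e\mapsto(\partial_{v_j}S)\big(S^{-1}(e|\bv)\,\big|\,\bv\big),\qquad j=1,\dots,d_X-1.$$
This space does not depend on $t$, and its dimension is at most $n:=d_X+1$. Differentiating (\ref{normalform}) shows that $u\circ M_{(t,\bv)}\in W_\bv$ for all $u\in T_{(t,\bv)}$. In particular, this holds for $u=r_{(t,\bv)}$.

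Let $E:=\spn\{r_\bx:\bx\in U\}$, which has dimension one or two. Lemma \ref{ode} applies to every segment in $U$ on which $\bv$ is fixed. Consequently,
\begin{equation}\label{dense}
\ell_\bx^{\,n}\,r_\bx^{(n)}\in D_{n-1}(E)\quad\text{for all $\bx$ in a dense subset of }U.
\end{equation}
The level sets of $\bx\mapsto\R\ell_\bx$ are closed in $U$ and nowhere dense. This includes the set on which $\ell_\bx$ is a constant function. If $\dim E=2$, the level sets of $\bx\mapsto\R r_\bx$ are closed and nowhere dense as well, by Step 1. Hence three points as in (\ref{dense}) can be chosen successively such that the corresponding $\ell_\bx$ are multiples of $z-z_i$ with distinct $z_i$, and such that the corresponding $r_\bx$ are pairwise independent if $\dim E=2$.

By Lemma \ref{polynomial}, the $r_\bx$ are polynomials. By Lemma \ref{fields} (iv), $\varphi$ is affine, a contradiction. Thus $\R\ell_\bx$ is constant on $U$, and by symmetry so is $\R r_\bx$.

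Adding constants to $h$ and $\tilde h$ does not affect the assertions. It can therefore be assumed that the two lines are spanned by
$$\ell\in\{1,z\}\qquad\text{and}\qquad r=\varphi^*\tilde\ell,\quad\tilde\ell\in\{1,z\}.$$

\medskip
\noindent\emph{Step 3: An invariant space.} Choose a nonempty open $V\subseteq U$ for which $L=\bigcap_{\bx\in V}T_\bx$ has maximal dimension. This is possible since the dimension is at most $d_X$. Then $\ell,r\in L$, and the intersection over any nonempty open subset of $V$ is again $L$.

Let $\Phi_\theta$ be the flow of $\ell$, that is, $\Phi_\theta(z)=z+\theta$ if $\ell=1$ and $\Phi_\theta(z)=e^\theta z$ if $\ell=z$. Put $t^*:=m$ in the first case and $t^*:=\log s$ in the second. In both cases $\ell_\bx=(\partial_tt^*)\,\ell$, so that $\partial_tt^*\neq0$. Hence $(t^*,\bv)$ are coordinates on a small box in $V$, in which $\partial_{t^*}R=\ell(R)$. This means that
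$$R(\tau|t^*+\theta,\bv)=\Phi_\theta\big(R(\tau|t^*,\bv)\big).$$
Differentiating with respect to $(t^*,\bv)$ gives $\Phi_\theta^*T_{(t^*+\theta,\bv)}=T_{(t^*,\bv)}$. For small $|\theta|$ it follows that $\Phi_\theta^*L\subseteq T_\bx$ for all $\bx$ in a smaller box, and thus $\Phi_\theta^*L\subseteq L$. The group property extends this to all $\theta\in\R$.

The same argument for $\tilde h$ shows that $\Psi_\theta^*L\subseteq L$, where $\Psi_\theta:=\varphi^{-1}\circ\tilde\Phi_\theta\circ\varphi$. Note that $\partial_\theta\Psi_\theta=r\circ\Psi_\theta$.

If $\ell=1$, let $\zeta(\eta):=\eta$. If $\ell=z$, let $\zeta(\eta)$ be either $e^\eta$ or $-e^\eta$. Put $\hat L:=\zeta^*L$ and $\hat r:=\zeta^*r$. The space $\hat L$ contains $\hat r$ and $\zeta^*\ell=1$. It is translation invariant because $\Phi_\theta(\zeta(\eta))=\zeta(\eta+\theta)$. By \ref{F1}, it consists of real analytic functions.

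For $\eta$ in a bounded interval and small $|\theta|$, the map $\zeta^{-1}\circ\Psi_\theta\circ\zeta$ is the local flow of the analytic vector field $\hat r$. Therefore, for $f\in L$,
$$\frac{\zeta^*\Psi_\theta^*f-\zeta^*f}{\theta}\ \longrightarrow\ [\hat r,\zeta^*f]\quad\text{pointwise as }\theta\to0.$$
A finite-dimensional function space is closed under pointwise limits. Thus $\hat L$ is invariant under $[\hat r,\cdot]$ and, by translation invariance, under differentiation. So $\hat r$ belongs to one of the three spaces in Lemma \ref{lie}.

\medskip
\noindent\emph{Step 4: The two cases.} First let $\ell=1$, so that $\hat r=r$ and $\hat L=L$. By Lemma \ref{fields} (ii), $r$ contains no term $e^{\pm\kappa z}$, and by Lemma \ref{fields} (iv) it is not a polynomial. Hence $r$ is a nonconstant element of some $\cS_\kappa$. A periodic function cannot have exactly one root, so Lemma \ref{fields} (i) gives $\tilde\ell=1$ and $r=1/\varphi'$. The functions $1$ and $r$ generate the Lie algebra $\cS_\kappa$. Therefore $\cS_\kappa\subseteq L$, and $[\cS_\kappa,L]\subseteq L$ by the Jacobi identity. This gives (i) and (ii). Assertion (iii) holds as well, since otherwise $\ell_\bx$ would have been chosen nonconstant in Step 1.

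It remains to exclude $\ell=z$. It has just been shown that $\ell=1$ implies $\tilde\ell=1$. By symmetry, $\ell=z$ implies $\tilde\ell=z$. Hence $r=\varphi/\varphi'$, with the root $z_1=\varphi^{-1}(0)$. On each of the half-lines $z=\pm e^\eta$ one has $\hat r(\eta)=r(z)/z$. By Lemma \ref{fields} (ii), $1/|\hat r|$ is not integrable near $\eta=+\infty$. This leaves the possibilities
$$\hat r(\eta)=c_0+c_1\eta,\qquad\hat r(\eta)=c_0+c_1e^{-\kappa\eta},\qquad\hat r\in\cS_\kappa.$$

If $z_1=0$, then $\hat r(\eta)\to1$ as $\eta\to-\infty$ by Lemma \ref{fields} (i). This forces $\hat r\equiv1$ on both half-lines. So $r(z)=z$ and $\varphi$ is affine, a contradiction.

If $z_1\neq0$, then $e^\eta|\hat r(\eta)|\to|r(0)|\in(0,\infty)$ as $\eta\to-\infty$. This forces $\hat r(\eta)=c_0+c_1e^{-\eta}$, so that $r$ is affine on each half-line. By Lemma \ref{fields} (iii), $\varphi$ is affine on the open half-line that starts at $0$ and contains $z_1$. By symmetry, $\varphi^{-1}$ is affine on the open half-line that starts at $0$ and contains $\varphi(0)$. In other words, $\varphi$ is also affine on the open half-line that starts at $z_1$ and contains $0$. These two half-lines overlap and cover $\R$. Hence $\varphi$ is affine, again a contradiction.\hfill$\square$

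\medskip
\noindent\textbf{Proof of Theorem \ref{main}:} The function $h$ is admissible by Lemma \ref{solvable}, and so is $ah+b$ for $a>0$, because $\cA_{ah+b}=\cA_h$.

Suppose that there is an admissible $\tilde h$ which is not an affine image of $h$. By Proposition \ref{core} (i) and $\varphi'>0$, it has the form (\ref{family}). The number $\kappa$ is determined by $\varphi$ and hence does not depend on $U$. Since $U$ is arbitrary, the union of the sets $V$ in Proposition \ref{core} (ii) is dense and open. So (\ref{periodic}) holds with this $\kappa$, which proves the first assertion of a).

Conversely, let (\ref{periodic}) hold. Each $\tilde h$ in (\ref{family}) belongs to $\cH$, because the integrand lies between two positive constants. It is admissible, since
$$\frac1{\tilde h'}=\frac{c_0+c_1\cos(\kappa h)+c_2\sin(\kappa h)}{h'}\in\Lambda_\bx$$
on a dense open set. For $(c_1,c_2)\neq(0,0)$ it is not an affine image of $h$, so that Proposition \ref{core} applies. Under \ref{A4}, equations (\ref{lambda}) and (\ref{transport}) provide a nonconstant element of $T_\bx\cap P$ for all $\bx$ in an open set, which contradicts Proposition \ref{core} (iii). Thus \ref{A4} excludes (\ref{periodic}). So does $d_X\leq2$, since $\dim\Lambda_\bx\leq d_X$. This completes a).

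Next, suppose that (\ref{periodic}) holds for two values $\kappa<\kappa'$. Apply Proposition \ref{core} to a function (\ref{family}) with frequency $\kappa$ and $(c_1,c_2)\neq(0,0)$, and to an open set on which $\cS_{\kappa'}\subseteq T_\bx$. Then $\cS_{\kappa'}\subseteq L$ and $[\cS_\kappa,L]\subseteq L$. In view of
$$[e^{i\kappa z},e^{i\omega z}]=i(\omega-\kappa)e^{i(\omega+\kappa)z},$$
the complexification of $L$ contains $e^{i(\kappa'+j\kappa)z}$ for all integers $j\geq0$. This contradicts $\dim L\leq d_X$. Hence $\kappa$ is unique, and (\ref{family}) lists all admissible functions.

To see that case b) occurs, let $\Sigma_\theta$ be the flow of $\dot z=\sin z$ on $\R$. From $\tan(\Sigma_\theta(z)/2)=e^\theta\tan(z/2)$ one obtains $\Sigma_\theta'=\cosh\theta+\sinh\theta\,\cos\Sigma_\theta$. Let $d_X\geq3$, let $(\bX,\eta)$ be standard normal in $\R^{d_X+1}$, and put $\cX=\{x_2>0\}$ and
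$$Y=X_1+\varepsilon,\qquad\varepsilon=\Sigma_{X_2}(X_3+\eta).$$
Assumptions \ref{A1}--\ref{A3} hold with $h(y)=y$, $g(\bx)=x_1$, $\sigma\equiv1$ and the first unit vector. The first three unit vectors yield the elements
$$1,\qquad\sin(z-x_1),\qquad\cosh x_2+\sinh x_2\,\cos(z-x_1)$$
of $T_\bx$. They span $\cS_1$, so (\ref{periodic}) holds with $\kappa=1$. This completes b).

Finally, let $\bx$ and a unit vector $\bw$ be as in \ref{A3}. By (\ref{lambda}), (\ref{H1}) and (\ref{H2}), the corresponding candidate is an increasing affine image of $h$ and thus admissible. By a), every admissible candidate is such an image, and the normalization gives the formula in c). The last assertion of c) follows by taking conditional moments in (\ref{model}) and solving for $\varepsilon$.\hfill$\square$

\end{document}
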